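\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\RR{{\mathbb{R}}}
\def\ZZ{{\mathbb{Z}}}
\def\EE{{\mathbb{E}}}
\def\PP{{\mathbb{P}}}
\def\cS{{\mathcal{S}}}
\def\cV{{\mathcal{V}}}
\def\KL{{\mathrm{KL}}}
\def\e{{\mathrm{e}}}
\def\ut{{\widetilde{u}}}
\DeclareMathOperator{\re}{Re}

\title{On the Exponential Cost of Moment Matching\\
for Autoregressive Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment matching direction is a sequence-level alternative to teacher
forcing that contrasts a model's own generations with the training sequence.
\citet{blondel2026} proved that it is a descent direction when every prefix has
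its own logits, and pointed to Monte Carlo variance as its practical drawback.
What does it cost to learn with this direction once prefixes share parameters?
For finite-state models of sequences of length $T$, we show that the worst-case
number of training sequences is $2^{T+o(T)}$, when the target accuracy and the
smallest state--token probability are inverse polynomials in $T$. Teacher
forcing needs polynomially many. The lower bound holds for a well-specified
bigram model with one table per position, from zero initialization, and for
every deterministic schedule of step sizes in $[0,T]$. It persists when the
expectation over generations is computed exactly, so removing the Monte Carlo
variance does not help. The cause is a resonance. Each position can amplify the
oscillations of the previous one by a factor arbitrarily close to $\sqrt{2}$,
and never by more. Finally, when all positions share one bigram table, we show
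that even noiseless moment matching can fail to learn from almost every
initialization, already for $T=3$.
\end{abstract}

\section{Introduction}

Supervised training of an autoregressive (AR) language model usually evaluates
the model only on prefixes taken from the data. This is \textbf{teacher
forcing}. Since the deployed model runs on prefixes of its own making, it is
tempting to let those prefixes enter training too.

\citet{blondel2026} recently examined several ways of doing so without an
external reward. The losses that they derive from greedy decoding and from
sampling are unbounded below. One candidate survives their analysis: the
\textbf{moment matching direction}, which raises the logits along the training
sequence and lowers them along sequences sampled from the model. Their
Proposition~7 shows that it is a descent direction for the negative
log-likelihood in function space, that is, with free logits at every prefix.
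They add two qualitative reservations. Descent need not carry over to parameter
space, and the Monte Carlo estimate of the direction gets noisier with the
sequence length $T$.

Neither reservation rules out an efficient learning guarantee. An algorithm can
converge without descending at every step, and a variance of order $T$ normally
costs only a polynomial factor. Can the descent property be improved to a
polynomial guarantee, at least for the simplest models in which prefixes share
parameters? We show that it cannot, and we determine the exponential rate.
\begin{itemize}
\item After describing finite-state models (Section~\ref{sec:background}), we
compute how moment matching transmits an error from one position to the next.
The best possible bound on the \textbf{gain per position} is $\sqrt2$
(Section~\ref{sec:gain}).

\item We prove a \textbf{lower bound}. For a bigram model with one table per
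position and $4m$ tokens, moment matching can need more than
$(2m^2/(m+1)^2)^T$ training sequences, whatever the step-size schedule and the
number of generations per step (Section~\ref{sec:lower}). Three tokens already
give an exponential bound.

\item We prove a \textbf{matching upper bound}. On every well-specified
finite-state model, a number of training sequences equal to $2^T$ times a
polynomial is enough (Section~\ref{sec:upper}).

\item For a single bigram table shared by all positions, we construct, for each
$T\ge3$, a well-specified problem on which the noiseless dynamics \textbf{almost
never converge} to the data distribution (Section~\ref{sec:shared}).
\end{itemize}

\paragraph{Notation.}
The vocabulary $\cV$ has $V\ge2$ tokens. A prompt is denoted by $x$ and a
response by $y\in\cV^T$. Positions in the response are indexed by $t$ and
training steps by $n$. We write $\ZZ_V$ for the integers modulo $V$. Its
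characters are the maps $\chi(k)=\exp(2\pi i lk/V)$, $l\in\ZZ_V$. A norm
applied to a matrix is the induced operator norm.

\section{Background}
\label{sec:background}

This section introduces the models and the two training algorithms that we
compare.

\subsection{Finite-state autoregressive models}

A \textbf{finite-state model} has disjoint finite sets of states
$\cS_1,\dots,\cS_T$, where $\cS_1$ is the set of prompts. A pair
$e=(s,a)\in\cS_t\times\cV$ is an \textbf{edge} of layer $t$. For $t<T$, each
such edge leads to a prescribed state $s'\in\cS_{t+1}$, which we write
$e\to s'$. The parameter $w\in\RR^D$ holds one logit per edge, and we call
$w(s,\cdot)$ the row of $s$. In state $s$, the next token is drawn from
\[
\pi_w(a|s)\coloneqq\frac{\exp(w(s,a))}{\sum_{b\in\cV}\exp(w(s,b))}.
\]
This defines a distribution $p_w(\cdot|x)$ over responses. When the state is the
whole prefix, the states form a tree and we recover the function space setting
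of \citet{blondel2026}. When the state at each position $t\ge2$ is the previous
token, we obtain a \textbf{positional bigram model}.

\paragraph{Moments.}
Let $\phi(x,y)\in\{0,1\}^D$ indicate the $T$ edges traversed by $(x,y)$. We fix
a distribution over prompts and define the edge and state probabilities
\[
\mu_w\coloneqq\EE_x\,\EE_{Y\sim p_w(\cdot|x)}[\phi(x,Y)],
\qquad
\nu_w(s)\coloneqq\sum_{a\in\cV}\mu_w(s,a).
\]

\paragraph{Data.}
All our problems are \textbf{well specified}: the responses are drawn from
$p_{w^\star}$ for some $w^\star$, whose rows we take to sum to zero. We write
$\pi^\star,\mu^\star,\nu^\star$ for the corresponding quantities and assume
$\mu_{\min}\coloneqq\min_e\mu^\star(e)>0$. The error of $w$ is its excess
negative log-likelihood,
\[
\KL(w)\coloneqq\EE_x\,\KL\big(p_{w^\star}(\cdot|x)\,\|\,p_w(\cdot|x)\big)
=\sum_s\nu^\star(s)\,\KL\big(\pi^\star(\cdot|s)\,\|\,\pi_w(\cdot|s)\big).
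\]

\subsection{Moment matching and teacher forcing}

Both algorithms start from $w^0=0$, draw a fresh training pair $(x^n,y^n)$ at
step $n$, and use deterministic step sizes $\eta_n\ge0$.

\paragraph{Moment matching.}
Given $K$ independent generations $Y^{n,k}\sim p_{w^n}(\cdot|x^n)$, the update
is
\begin{equation}
w^{n+1}=w^n-\eta_n\Big(\frac1K\sum_{k=1}^K\phi(x^n,Y^{n,k})-\phi(x^n,y^n)\Big).
\label{eq:mm}
\end{equation}
We allow $K=\infty$, meaning that the average is replaced by the expectation
under $p_{w^n}(\cdot|x^n)$. In that case the term in parentheses is exactly the
direction of \citet[Section~5.1]{blondel2026}. For every $K$, its mean is
$d(w^n)$, where
\[
d(w)\coloneqq\mu_w-\mu^\star .
\]
Since $\mu_w$ determines $\pi_w$, we have $d(w)=0$ if and only if $\KL(w)=0$.
There are no spurious fixed points.

\paragraph{Teacher forcing.}
The update is $w^{n+1}=w^n+\eta_n\nabla_w\log p_{w^n}(y^n|x^n)$. As $\KL$ is
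convex in $w$, the standard analysis of stochastic gradient descent
\citep{nemirovski2009} applies.

\begin{proposition}[Teacher forcing is polynomial]
\label{prop:tf}
With the constant step size $\|w^\star\|_2/\sqrt{2TN}$, teacher forcing
satisfies
$\min_{n\le N}\EE[\KL(w^n)]\le\|w^\star\|_2\sqrt{2T/N}$.
\end{proposition}
Appendix~\ref{proof:tf} recalls the argument.

In each layer, both directions are differences of two probability vectors. Both
therefore have squared Euclidean norm at most $2T$. The separation that we prove
comes from what happens to the noise after it has entered the parameters.

\section{Amplification along the sequence}
\label{sec:gain}

In this section, we linearize the mean dynamics $\dot w=-d(w)$ and measure how
an error at one position affects the next.

\paragraph{The Jacobian.}
Define two linear operators on $\RR^D$ by
\[
(Hu)(s,a)\coloneqq\mu(s,a)\Big(u(s,a)-\sum_b\pi(b|s)u(s,b)\Big),
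\qquad
(Ju)(s,a)\coloneqq\pi(a|s)\sum_{e\to s}u(e).
\]
The operator $H$ is symmetric and acts on each row separately. At $w^\star$, it
is the Hessian of $\KL$. The operator $J$ moves mass forward by one layer.
Differentiating $\mu(s,a)=\nu(s)\pi(a|s)$ shows that the Jacobian $A$ of $d$
satisfies $A=H+JA$, so that
\begin{equation}
A=(I-J)^{-1}H.
\label{eq:A}
\end{equation}
We will use these definitions for any \textbf{chain}, by which we mean a prompt
distribution together with a next-token distribution $\pi(\cdot|s)$ at each
state. A chain may give probability zero to some prompts and edges, provided
that every state beyond the first layer has positive probability.

\paragraph{Complex transition weights.}
In the linearized dynamics, a parameter error $u$ produces the moment mismatch
$A\e^{-hA}u$ after time $h$. The Laplace transform of this response has a closed
form.

\begin{proposition}[Transfer function of moment matching]
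\label{prop:transfer}
Consider a chain whose smallest positive edge probability is $\mu_+$. For
$\re z>-\mu_+$ and $s\notin\cS_1$, let
\[
c_z(s,a)\coloneqq\frac{\mu(s,a)}{z+\mu(s,a)},
\qquad
\pi_z(a|s)\coloneqq\frac{c_z(s,a)}{\sum_b c_z(s,b)},
\]
with $c_z(s,a)\coloneqq0$ if $\mu(s,a)=0$. Let $J_z$ be $J$ with $\pi$ replaced
by $\pi_z$. Then
\begin{equation}
\int_0^\infty\e^{-zh}A\e^{-hA}\,dh=(I-J_z)^{-1}H(zI+H)^{-1},
\label{eq:transfer}
\end{equation}
where $H(zI+H)^{-1}$ is extended to $z=0$ by continuity. Moreover,
\begin{equation}
\sum_a|\pi_z(a|s)|^2\le1
\qquad\text{and}\qquad
\sum_a|\pi_z(a|s)|\le\sqrt2.
\label{eq:sqrt2}
\end{equation}
\end{proposition}
Appendix~\ref{proof:transfer} contains the proof.

Thus a mismatch that oscillates at frequency $\omega$ travels along the sequence
with the \textbf{complex} weights $\pi_{i\omega}$. These weights sum to one, but
their moduli may sum to more, because the logits of rare edges lag behind those
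of frequent edges. On a tree, each state has one incoming edge, and the first
inequality in \eqref{eq:sqrt2} gives $\|J_z\|_2\le1$. When prefixes merge,
oscillations can arrive at a state in phase and add up.

\paragraph{Cyclic chains.}
Take $\cV=\ZZ_V$ and a distribution $\theta$ on $\ZZ_V$. Consider the bigram
chain that starts from a uniform token and moves from $a$ to $a+k$ with
probability $\theta_k$. At each position, the Fourier coefficient of the
mismatch at a character $\chi$ is multiplied by
\[
G_\chi(z)\coloneqq\frac{\sum_k\chi(k)c_k(z)}{\sum_kc_k(z)},
\qquad
c_k(z)\coloneqq\frac{\theta_k}{Vz+\theta_k},
\]
where the sums range over the support of $\theta$. We define the \textbf{gain}
of $\theta$ as
\[
\gamma(\theta)\coloneqq\max_\chi\ \sup_{\omega\in\RR}|G_\chi(i\omega)|.
\]
By \eqref{eq:sqrt2}, $\gamma(\theta)\le\sqrt2$. This constant cannot be
improved.

\begin{example}[Gain close to $\sqrt2$]
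\label{ex:four}
Let $V=4m$. Put $\theta_0=\frac{m}{m+1}$, put $\theta_k=\frac{1}{m(m+1)}$ for
the $m$ values $k\equiv1 \pmod 4$, and put $\theta_k=0$ otherwise. At
$Vz=i/(m+1)$, we have $c_0=m/(m+i)$, and the other $c_k$ sum to $m/(1+im)$. For
$\chi(k)=i^k$,
\[
G_\chi(z)=\frac{(1+im)+i(m+i)}{(1+im)+(m+i)}=\frac{m}{m+1}(1+i).
\]
Hence $\gamma(\theta)^2\ge2m^2/(m+1)^2$, which exceeds $1$ for $m\ge3$.
\end{example}

\begin{example}[Three tokens]
Let $V=3$ and $\theta=(16,1,0)/17$. At $Vz=4i/17$, the ratio $r=c_1/c_0$ equals
$(8-15i)/68$, and $|1+\e^{2\pi i/3}r|^2-|1+r|^2=(15\sqrt3-24)/68>0$. Hence
$\gamma(\theta)>1$.
\end{example}

\paragraph{Related work.}
A cascade of stable systems with gain above one is known as string instability
in vehicle platoons \citep{seiler2004} and as the bullwhip effect in supply
chains \citep{dejonckheere2003}. We borrow the frequency-domain viewpoint from
that literature, and the passage from resolvent bounds to transient bounds from
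\citet{trefethen2005}. To our knowledge, neither the weights $\pi_z$ nor the
constant $\sqrt2$ have been identified for moment matching before.

\section{Sample complexity of moment matching}

We now return to the nonlinear stochastic recursion \eqref{eq:mm} and show that
the gain governs its cost.

\subsection{Lower bound for all schedules}
\label{sec:lower}

\paragraph{The hard problem.}
Fix a distribution $\theta$ on $\ZZ_V$ that has at least one zero entry and has
gain $\gamma(\theta)>1$, as in the two examples. Let
\[
\kappa\coloneqq T^{-10},\qquad\delta\coloneqq T^{-150}.
\]
We use a positional bigram model with $2V$ prompts. Each $a\in\ZZ_V$ labels one
\textbf{common} prompt, of probability $(1-\delta)/V$, and one \textbf{rare}
prompt, of probability $\delta/V$. Later states are labeled by the previous
token. In every state $s$ with label $a$, the data follow
\[
\pi^\star(a+k|s)=(1-V\kappa)\theta_k+\kappa .
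\]
This model has $O(T)$ parameters, all of size $O(\log T)$. By
Proposition~\ref{prop:tf}, teacher forcing reaches error $O(T\log T/\sqrt N)$
within $N$ steps.

\begin{proposition}[Exponential lower bound]
\label{prop:lower}
Let $T$ be sufficiently large in terms of $\theta$. For every
$K\in\{1,2,\dots,\infty\}$, every $N\le\gamma(\theta)^{2T}$ and all
deterministic step sizes $\eta_0,\dots,\eta_{N-1}\in[0,T]$, moment matching on
this problem satisfies
\[
\EE[\KL(w^N)]>T^{-600}.
\]
\end{proposition}
Appendix~\ref{proof:lower} contains the proof.

The schedule may be tuned to $N$ and to the data distribution, and it need not
be monotone. Within the same budget of $\gamma(\theta)^{2T}$ steps, teacher
forcing makes the error exponentially small.

\paragraph{Outline of the proof.}
Linearization alone does not prove the proposition. A schedule could take large
steps, leave the linear regime, and then anneal rapidly just before stopping. We
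assume that the last iterate is accurate and proceed in three steps.

First, the rare prompts remember large steps for a long time. This forces the
run to end with a long stretch of small steps.

Second, the rare transitions remember oscillations. This rests on an
\textbf{exact identity} for the nonlinear flow $\dot w=-d(w)$ started at zero.
With $u=w-w^\star$, in any layer $t\ge2$ and for a suitable $\lambda$ of order
$\kappa$,
\begin{equation}
\Psi\coloneqq\sum_{e\text{ in layer }t}\frac{\e^{-u(e)}-1}{\lambda-\mu^\star(e)}
\quad\text{satisfies}\quad
\dot\Psi+\lambda\Psi=\sum_{e\text{ in layer }t}\big(\e^{-u(e)}-1+u(e)\big).
\label{eq:identity}
\end{equation}
Every term on the right is nonnegative, so past errors accumulate in $\Psi$
without canceling. A noisy version of \eqref{eq:identity} shows that all the
iterates in a long final window must have been accurate.

Third, linearization is valid in that window. The sampling noise that enters at
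the first position has size about $N^{-1/2}$ or more, and $j$ positions later it
has been multiplied by about $\gamma(\theta)^j$. For a suitable $j\le T$, this
contradicts the second step.

\begin{remark}[Constant error]
The small threshold can be traded against the exponent. Concatenate $T^{600}$
copies of the problem, with separate parameters, and let the first token of each
copy be conditioned on the prompt. Each copy evolves by \eqref{eq:mm}, and the
errors add. For responses of total length $T'=T^{601}$, the expected error
therefore exceeds $1$ for $\exp(\Omega(T'^{1/601}))$ steps.
\end{remark}

\paragraph{Related work.}
The closest work is that of \citet{blondel2026}, who give no convergence rate or
lower bound for their direction. \citet{block2024} show that the noise of
stochastic gradients can be amplified exponentially when a cloned policy is
rolled out, while the cloning loss remains small. Here the amplification takes
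place during training and affects the negative log-likelihood itself.
\citet{li2023} prove exponential lower bounds for exact softmax policy gradient,
which ascends a nonconcave reward objective and receives no demonstrations. In
imitation learning, \citet{swamy2021a} obtain favorable horizon dependence for
policies that solve a moment matching game. Our result concerns the cost of
reaching matched moments with the update \eqref{eq:mm}.

\subsection{Matching upper bound}
\label{sec:upper}

Without a descent guarantee in parameter space, it is not clear that
\eqref{eq:mm} learns at all. The next proposition shows that it does, and that
the nonlinear phase adds only a polynomial factor to the cost suggested by
\eqref{eq:sqrt2}.

\begin{proposition}[Exponential upper bound]
\label{prop:upper}
There is an absolute constant $C$ with the following property. For every
well-specified finite-state problem, every $K\in\{1,2,\dots,\infty\}$ and every
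$\varepsilon\in(0,1)$, there are a constant step size $\eta\le1$ and a number of
steps
\[
N\le C\,2^T\Big(\frac{T}{\varepsilon\,\mu_{\min}}\Big)^{38}
\]
for which moment matching satisfies $\EE[\KL(w^N)]\le\varepsilon$.
\end{proposition}
Appendix~\ref{proof:upper} contains the proof.

\paragraph{The base is two.}
Consider all well-specified finite-state problems of length $T$ with
$\mu_{\min}\ge T^{-161}$. For each, count the steps needed to reach expected
error $T^{-600}$ with the best deterministic schedule in $[0,T]$, and let $N(T)$
be the largest count. For fixed $m\ge3$ and large $T$, this class contains the
hard problem built from Example~\ref{ex:four}. Since $m$ is arbitrary,
Propositions~\ref{prop:lower} and~\ref{prop:upper} give, for every $K$,
\[
N(T)=2^{T+o(T)}.
\]

\subsection{Sharing parameters across positions}
\label{sec:shared}

The upper bound uses the fact that errors only travel forward. In an
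\textbf{ordinary bigram model}, all positions use the same table
$w\in\RR^{V\times V}$, and the prompt is a uniformly random token. Errors at late
positions now feed back into early ones. The mean direction $d^{\mathrm{sh}}(w)$
is the expected table of bigram counts under the model, minus the same table
under the data. It still vanishes only when $\KL(w)=0$.

\begin{proposition}[Failure without noise]
\label{prop:shared}
For every $T\ge3$, there are a vocabulary size $V$ and a table
$w^\star\in\RR^{V\times V}$ with the following property. For Lebesgue-almost
every initial table, $\KL(w)$ does not tend to zero along the flow
$\dot w=-d^{\mathrm{sh}}(w)$.
\end{proposition}
Appendix~\ref{proof:shared} contains the proof.

\paragraph{Related work.}
Other updates that are not gradients are known to misbehave. Examples include
off-policy temporal difference learning \citep{baird1995}, regularized
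contrastive divergence \citep{sutskever2010} and the perceptron with inexact
search \citep{huang2012}. \citet{swamy2021b} show that a different imitation
objective can have a nonzero gradient at the expert. In
Proposition~\ref{prop:shared}, sampling is exact and on-policy, and the data
distribution is the only one at which the update vanishes.

\subsection{Limitations}

Proposition~\ref{prop:lower} is asymptotic in $T$, and we have made no attempt
to optimize the polynomial exponents. It covers the individual iterates of
\eqref{eq:mm}, with one training pair per step. It does not cover minibatches,
momentum, averaged iterates or adaptive preconditioners. Preconditioning in
particular can matter. Dividing each coordinate of the update by $\mu^\star(e)$
replaces $H$ by $H\operatorname{diag}(\mu^\star)^{-1}$ in the linearized
dynamics of the mismatch. This operator annihilates $\pi^\star(\cdot|s)$, so the
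transition weights become real again. Finally, our examples are lookup tables,
and we do not know how large the gain is for Transformers trained on text.

\section{Conclusion}

We asked how far the descent property of the moment matching direction can be
extended. Once prefixes merge into states, the method still learns, but its
worst-case cost is $2^{T+o(T)}$ training sequences. Once positions share
parameters as well, it may not learn at all. In both settings the teacher
forcing objective is convex.

These results support the preference of \citet{blondel2026} for teacher forcing,
and they show that the obstacle goes beyond Monte Carlo variance. A better
estimator of the expectation over generations cannot give a polynomial
guarantee for \eqref{eq:mm} merely by approaching that expectation, because the
lower bound already holds when it is exact.

\newpage
\appendix
\section*{Appendix}
\section{Proofs}

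\subsection{Preliminary estimates}

Throughout, $\Pi$ subtracts from each row its arithmetic mean, and $u_t$ is the
restriction of $u$ to layer $t$. The first $j$ layers of a finite-state model
form a finite-state model, and their dynamics do not depend on later layers.
Every estimate below therefore also applies to such a truncation.

\paragraph{Weighted norms.}
For $\gamma>1$, let $\|u\|_{(\gamma)}\coloneqq\sum_t\gamma^{-t}\|u_t\|_1$.
Every chain has $\|H\|_{(\gamma)}\le1$ and $\|J\|_{(\gamma)}\le1/\gamma$, so
$(I-J)^{-1}$ and $A$ have norm at most $\gamma/(\gamma-1)$.

Suppose that two chains have their prompt distributions and all their next-token
distributions within $\epsilon$ in $\ell_1$. Then their state distributions in
layer $t$ are within $t\epsilon$. Hence $\|J-J'\|_{(\gamma)}\le\epsilon$ and
$\|H-H'\|_{(\gamma)}\le CT\epsilon$. It follows that
\begin{equation}
\|(I-J)^{-1}-(I-J')^{-1}\|_{(\gamma)}\le C_\gamma\epsilon,
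\qquad
\|A-A'\|_{(\gamma)}\le C_\gamma T\epsilon.
\label{eq:lip}
\end{equation}
We will combine this with
$\|\pi_w(\cdot|s)-\pi_{w'}(\cdot|s)\|_1\le\|w(s,\cdot)-w'(s,\cdot)\|_\infty$.

\paragraph{Curvature of one row.}
If $h\in\RR^V$ sums to zero and $\bar h$ is any real number, then
\begin{equation}
\sum_a\mu_a(h_a-\bar h)^2\ge(\min_a\mu_a)\,\|h\|_2^2
\qquad\text{for all }\mu\in\RR_+^V.
\label{eq:var}
\end{equation}
Applying this on the support of each row shows that the nonzero eigenvalues of
$H$ lie in $[\mu_+,1]$.

Let $f_s(v)$ be the contribution of state $s$ to $\KL(w)$ when
$w(s,\cdot)=w^\star(s,\cdot)+v$ and $v$ sums to zero. This function is convex,
with gradient $\nu^\star(s)(\pi_w(\cdot|s)-\pi^\star(\cdot|s))$. If
$\|v\|_2\le1$, then $\nu^\star(s)\pi_w(a|s)\ge\e^{-2}\mu_{\min}$ for all $a$. By
\eqref{eq:var}, $f_s$ is $\e^{-2}\mu_{\min}$-strongly convex on this ball.
Convexity along rays then gives, for all $v$ that sum to zero,
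\begin{equation}
f_s(v)\ge\frac{\mu_{\min}}{2\e^2}\min(1,\|v\|_2)^2,
\qquad
\langle v,\nabla f_s(v)\rangle\ge\frac{\mu_{\min}}{\e^2}\|v\|_2\min(1,\|v\|_2).
\label{eq:curv}
\end{equation}

\paragraph{Removing the noise.}
Let $u^n\coloneqq w^n-w^\star$ and $\tau_n\coloneqq\sum_{l<n}\eta_l$. We call
$\tau_n$ the time of step $n$. Write \eqref{eq:mm} as
\[
u^{n+1}=u^n-\eta_n\big(d(w^n)+\xi^n\big),
\]
where the $\xi^n$ are martingale differences with $\|\xi^n\|_\infty\le2$. Given a
deterministic starting index $n_0$, let
$M^n\coloneqq\sum_{l=n_0}^{n-1}\eta_l\xi^l$. The maximal Azuma--Hoeffding
inequality gives
\begin{equation}
\PP\Big(\max_{n_0\le n\le n'}\|M^n\|_\infty>b\Big)
\le2D\exp\Big(-\frac{b^2}{8\sum_{l=n_0}^{n'-1}\eta_l^2}\Big).
\label{eq:azuma}
\end{equation}
For $\tau\in[\tau_n,\tau_{n+1}]$, define
$\ut(\tau)\coloneqq u^n+M^n-(\tau-\tau_n)d(w^n)$. This path is continuous and
$1$-Lipschitz in $\ell_\infty$. On that interval,
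\begin{equation}
\dot\ut(\tau)=-d(w^n),
\qquad
\|\ut(\tau)-u^n\|_\infty\le\|M^n\|_\infty+\eta_n.
\label{eq:smooth}
\end{equation}

\paragraph{The parameters stay bounded.}
Call $w$ \textbf{balanced} if $\sum_aw(s,a)=\sum_{e\to s}w(e)$ for every state
$s$, the right-hand side being zero for a prompt. Every layer of a balanced
vector sums to zero. The difference of two paths with the same prompt is
balanced, so every iterate of \eqref{eq:mm} is balanced. The next lemma is in
the spirit of the discrepancy bounds for herding \citep{welling2009} and rotor
walks \citep{holroyd2010}.

\begin{lemma}
\label{lem:bounded}
Let $\Lambda>0$ and $\bar\eta\coloneqq\max_n\eta_n$. With probability at least
$1-D\tau_N\e^{-\Lambda}$,
\[
\max_{n\le N}\|w^n\|_\infty\le D(\Lambda+\bar\eta+1).
\]
\end{lemma}

\begin{proof}
Call step $n$ unlikely for $e=(s,a)$ if $\pi_{w^n}(a|s)<\e^{-\Lambda}$. The
total amount that the generations subtract from $w(e)$ at such steps has
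expectation at most $\tau_N\e^{-\Lambda}$. By Markov's inequality, with the
stated probability, this total is at most $1$ for every $e$. We work on that
event.

Let $m_e\coloneqq\max_{n\le N}(-w^n(e))\ge0$ and
$m_s\coloneqq\sum_{e\to s}m_e$. At a step that is not unlikely for $e=(s,a)$,
\[
w^n(s,a)\ge\max_bw^n(s,b)-\Lambda
\ge\frac1V\sum_bw^n(s,b)-\Lambda\ge-\frac{m_s}{V}-\Lambda.
\]
Going back from any step to the last such step, or to $w^0=0$ if there is none,
we obtain $m_e\le m_s/V+\Lambda+\bar\eta+1$. Summing over the edges of layer $t$
gives
\[
\sum_{e\text{ in layer }t}m_e\le\sum_{e\text{ in layer }t-1}m_e
+V|\cS_t|(\Lambda+\bar\eta+1).
\]
The negative parts of $w^n$ in any layer thus sum to at most
$D(\Lambda+\bar\eta+1)$. So do the positive parts, since the layer sums to zero.
\end{proof}

\subsection{Teacher forcing (Proof of Proposition~\ref{prop:tf})}
\label{proof:tf}

The stochastic gradient is unbiased for $\nabla\KL$ and has squared norm at most
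$2T$. By convexity,
\[
\EE\|w^{n+1}-w^\star\|_2^2
\le\EE\|w^n-w^\star\|_2^2-2\eta\,\EE[\KL(w^n)]+2T\eta^2.
\]
The claim is trivial if $w^\star=0$. Otherwise, summing over $n<N$ bounds the
average of $\EE[\KL(w^n)]$ by $\|w^\star\|_2^2/(2\eta N)+T\eta$, which is the
stated bound for the stated $\eta$.

\subsection{Transfer function (Proof of Proposition~\ref{prop:transfer})}
\label{proof:transfer}

\paragraph{Bounds on the weights.}
Fix $s$, and abbreviate $\mu_a=\mu(s,a)$, $\pi_a=\pi(a|s)$ and $c_a=c_z(s,a)$.
The numbers $z+\mu_a$ with $\mu_a>0$ have positive real parts and a common
imaginary part. All the $c_a$ therefore lie in one closed quadrant. Projecting
on its bisector gives $|\sum_ac_a|\ge\sum_a|c_a|/\sqrt2>0$. Also
$\re(c_a\overline{c_b})\ge0$ for all $a,b$, so
$|\sum_ac_a|^2\ge\sum_a|c_a|^2$. This proves \eqref{eq:sqrt2}.

\paragraph{The resolvent.}
We have $(z+\mu_a)c_a=\mu_a$, and hence $\sum_b\mu_bc_b=\nu(s)-z\sum_bc_b$. On
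the row of $s$,
\[
[(zI+H)c]_a=\mu_a-\pi_a\sum_b\mu_bc_b=z\pi_a\sum_bc_b.
\]
Thus $J_z=z(zI+H)^{-1}J$ for $z\ne0$. By \eqref{eq:A},
$(I-J)(zI+A)=zI+H-zJ=(zI+H)(I-J_z)$, and so
\begin{equation}
(zI+A)^{-1}A=(I-J_z)^{-1}(zI+H)^{-1}H.
\label{eq:resolvent}
\end{equation}
Since $(I-J_z)^{-1}=\sum_{k<T}J_z^k$, the poles of this rational function are
among the negatives of the nonzero eigenvalues of $H$. They lie in
$[-1,-\mu_+]$. For large $\re z$, the function is the Laplace transform of the
exponential polynomial $A\e^{-hA}$. By the location of the poles, that transform
converges and equals \eqref{eq:resolvent} whenever $\re z>-\mu_+$. This proves
the proposition.

\paragraph{Consequence in the time domain.}
We will use the proposition in the following form.

\begin{lemma}
\label{lem:time}
Let $\gamma>1$, $B\ge1$ and $0\le\sigma\le\mu_+/2$. Suppose that
$\|J_z^k\|_{(\gamma)}\le B$ for all $k$ and all $z$ with $\re z=-\sigma$. Then
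$\|A\e^{-hA}\|_{(\gamma)}\le C_\gamma BT\sqrt V\,\e^{-\sigma h}$ for all
$h\ge0$. In particular, every chain satisfies
\begin{equation}
\|A\e^{-hA}\|_{(\sqrt2)}\le CT\sqrt V\,\e^{-\mu_+h/2}.
\label{eq:decay}
\end{equation}
\end{lemma}

\begin{proof}
We have $A\e^{-hA}=\frac1{2\pi i}\oint\e^{zh}(zI+A)^{-1}A\,dz$, where the
contour is the boundary of
$\{z:|z|\le2\gamma/(\gamma-1),\ \re z\le-\sigma\}$. This contour encloses all the
poles, has length at most $C_\gamma$, and satisfies
$|\e^{zh}|\le\e^{-\sigma h}$. On its circular part, the Neumann series gives
$\|(zI+A)^{-1}A\|_{(\gamma)}\le1$.

On its vertical part, we use \eqref{eq:resolvent}. The first factor has norm at
most $BT$. Each row block of $(zI+H)^{-1}H$ has $\ell_2$ norm at most $2$, and
hence $\ell_1$ norm at most $2\sqrt V$. This proves the first claim. The second
follows because \eqref{eq:sqrt2} gives $\|J_z\|_{(\sqrt2)}\le1$.
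\end{proof}

\subsection{Lower bound (Proof of Proposition~\ref{prop:lower})}
\label{proof:lower}

Write $\gamma=\gamma(\theta)\in(1,\sqrt2]$. The positive constants $c,C$ depend
only on $\theta$ and may change from line to line. We take $T$ large in terms of
$\theta$.

\paragraph{The linear response.}
Let $A_0,H_0,J_0$ be the operators of the chain obtained by setting
$\kappa=\delta=0$, and let $J_{0,z}$ be its operator $J_z$. This chain has
$\mu_+\ge c$. Each $|G_\chi(i\omega)|$ is at most $1$ at $\omega=0$ and in the
limit $|\omega|\to\infty$. We can therefore fix $\chi$ and $\omega\ne0$ with
$|G_\chi(i\omega)|=\gamma$. Then $\chi$ is not constant on the support of
$\theta$. Define
\[
\ell_j(u)\coloneqq\sum_{s\in\cS_j}\sum_{b\in\cV}\chi(b)\,u(s,b),
\qquad\text{so that}\qquad
|\ell_j(u)|\le\gamma^j\|u\|_{(\gamma)}.
\]
Let $x_0$ be the common prompt with label $0$, and let $\mathbf 1_e$ be the
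indicator of the edge $e$.

\begin{lemma}
\label{lem:amp}
There are $c_0>0$, $L\in[T,CT]$ and two tokens $b,b'$ in the support of $\theta$
such that the following hold.
\begin{enumerate}
\item[(a)] $\|A_0\e^{-hA_0}\|_{(\gamma)}\le CT$ for all $h\ge0$, and
$\|\e^{-hA_0}\|_{(\gamma)}\le CT^2$ for $0\le h\le4L$.
\item[(b)] Let $g\coloneqq\mathbf 1_{(x_0,b)}-\mathbf 1_{(x_0,b')}$ and
$f\coloneqq(I-J_0)^{-1}g$. For each $1\le j\le T$, there is $h_j\in[0,L]$ such
that
\[
|\ell_j(\e^{-hA_0}f)|\ge c\gamma^j/T
\qquad\text{for all }h\in[h_j,h_j+2c_0T^{-2}].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\re z=0$ and $k\ge1$. The operator $J_{0,z}^k$ sums the edges that enter
each state, applies $k-1$ times a convolution on $\ZZ_V$, and multiplies by
$\pi_z$. The convolution is a normal operator whose eigenvalues are the values
$G_{\chi'}(z)$ over all characters $\chi'$. Its $(k-1)$-th power thus has
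$\ell_1$ norm at most $\sqrt V\gamma^{k-1}$. Hence
$\|J_{0,z}^k\|_{(\gamma)}\le C$. Lemma~\ref{lem:time} with $\sigma=0$ gives the
first bound in (a), and integrating it gives the second.

For (b), consider the complex vectors that sum to zero and are supported on the
edges $(x_0,b)$ with $\theta_b>0$. This space is spanned by vectors of the form
$g$. Both $H_0$ and $i\omega I+H_0$ map it bijectively to itself. The functional
$\ell_1$ does not vanish on it, because $\chi$ is not constant on the support of
$\theta$. We can therefore choose $b,b'$, independently of $T$, such that
\[
a_0\coloneqq\ell_1\big((i\omega I+H_0)^{-1}g\big)\ne0.
\]
Write $g=H_0g_0$ with $g_0$ in the same space. Then $f=A_0g_0$. Let
$R_j(h)\coloneqq\ell_j(\e^{-hA_0}f)=\ell_j(A_0\e^{-hA_0}g_0)$. Since
$\ell_j(J_{0,z}u)=G_\chi(z)\ell_{j-1}(u)$ for $j\ge2$, formula
\eqref{eq:transfer} gives
\[
\int_0^\infty\e^{-i\omega h}R_j(h)\,dh=a_0\,G_\chi(i\omega)^{j-1}.
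\]
By \eqref{eq:decay}, $|R_j(h)|\le CT2^{T/2}\e^{-ch}$. If $L$ is a large enough
multiple of $T$, the part of the integral beyond $L$ has modulus at most
$|a_0|/2$. Hence $|R_j(h_j)|\ge c\gamma^j/T$ for some $h_j\le L$. By (a),
$|R_j'|\le CT\gamma^j$, so half of this bound persists on an interval of length
$2c_0T^{-2}$.
\end{proof}

\paragraph{Assumption for contradiction.}
Suppose that $N\le\gamma^{2T}\le2^T$ and $\EE[\KL(w^N)]\le T^{-600}$. Set
\[
\alpha\coloneqq T^{-60},\qquad\beta\coloneqq T^{-135}.
\]
The rows and columns of each layer of $w^\star$ sum to zero. So $w^\star$ is
balanced, and so is every $u^n$.

For a balanced $u$, the row means in the first layer are zero. The row mean at
the state of layer $t\ge2$ with label $a$ equals
\[
\frac1V\sum_{s\in\cS_{t-1}}u(s,a)=\frac1V\sum_{s\in\cS_{t-1}}(\Pi u)(s,a),
\]
because the row means of layer $t-1$ sum to zero. As $|\cS_{t-1}|\le2V$, we get
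$\|u\|_\infty\le3\|\Pi u\|_\infty$. Now $\mu_{\min}=\delta\kappa/V$, so
\eqref{eq:curv} and Markov's inequality give
\begin{equation}
\PP\big(\|u^N\|_\infty\ge\beta/8\big)
\le\frac{CT^{-600}}{\delta\kappa\beta^2}=CT^{-170}=o(\delta).
\label{eq:final}
\end{equation}

\paragraph{Step 1: the run ends with a long stretch of small steps.}
Fix a rare prompt $x$. Its row changes only when $x^n=x$, and then by at most
$\eta_n$ in $\ell_\infty$. Over steps whose sizes sum to at most $T^{13}$, its
expected total movement, conditionally on the past, is therefore at most
$\delta T^{13}=o(\beta)$. Since $\|u^0(x,\cdot)\|_\infty\ge1$, \eqref{eq:final}
forces $\tau_N>T^{13}$.

Suppose next that some step $n$ has $\tau_N-\tau_{n+1}\le T^{13}$ and
$\eta_n>\beta$. We claim that $\|u^{n+1}(x,\cdot)\|_\infty\ge\beta/4$ with
probability at least $c\delta$, conditionally on the past. If
$\|u^n(x,\cdot)\|_\infty\ge\beta/4$, it suffices that $x^n\ne x$.

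Otherwise, condition on $x^n=x$, which has probability $\delta/V$, and on the
generations. On the row of $x$, the generation term of \eqref{eq:mm} is a
probability vector. At least two tokens have probability at least $c$ under
$\pi^\star(\cdot|x)$, and this vector gives mass at most $1/2$ to one of them. If
the training response starts with that token, its logit moves by at least
$\eta_n/2>\beta/2$. This proves the claim.

After step $n$, the row moves by less than $\beta/8$ with conditional
probability $1-o(1)$. So $\PP(\|u^N\|_\infty\ge\beta/8)\ge c\delta$, which
contradicts \eqref{eq:final}. We conclude that there is a deterministic index
$n_0$ with
\begin{equation}
T^{13}<\tau_N-\tau_{n_0}\le T^{13}+\beta,
\qquad
\eta_n\le\beta\quad\text{for all }n\ge n_0.
\label{eq:small}
\end{equation}

\paragraph{Step 2: all recent iterates are accurate.}
Define $M^n$ and $\ut$ from the index $n_0$. Let $\mathcal G$ be the event that
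\[
\|u^N\|_\infty<\beta/8,\qquad
\max_{n_0\le n\le N}\|M^n\|_\infty\le\alpha,\qquad
\|u^{n_0}\|_\infty\le CT^2.
\]
We bound the three failure probabilities by \eqref{eq:final}, by
\eqref{eq:azuma} with $\sum_{n\ge n_0}\eta_n^2\le2T^{-122}$, and by
Lemma~\ref{lem:bounded} with $\Lambda=3T$, $D\le CT$ and $\tau_N\le T2^T$. This
gives $\PP(\mathcal G^c)\le CT^{-170}$. We claim that, on $\mathcal G$,
\begin{equation}
\|u^n\|_\infty\le T^{-16}
\qquad\text{whenever }\tau_n\ge\tau_N-T^{10}.
\label{eq:quiet}
\end{equation}

On $\mathcal G$, \eqref{eq:smooth} gives $\|\ut(\tau)-u^n\|_\infty\le2\alpha$ on
$[\tau_n,\tau_{n+1}]$, and $\|\ut(\tau_N)\|_\infty\le2\alpha$. On the rows of the
rare prompts, $\ut$ has speed at most $\delta$, so \eqref{eq:quiet} holds there.
The remaining edges split into blocks of $V$ rows: the common prompts, and each
layer $t\ge2$. Fix a block. All sums over $e$ in this step range over it. The
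vectors $u^n$, $d(w^n)$ and $\xi^n$ sum to zero over the block, and hence so does
$\ut$.

All rows of the block carry the same values of $\mu^\star$, up to order. The
smallest value $\mu_0$ lies in $[c\kappa,C\kappa]$ and occurs $V_0$ times in a
row, with $1\le V_0<V$. The other values are at least $c$. The function
$\lambda\mapsto\sum_a\mu^\star(s,a)/(\lambda-\mu^\star(s,a))$ is therefore
continuous on $[(1+1/V)\mu_0,(V+1)\mu_0]$. Its values at the two endpoints are
\[
V_0V-(V-V_0)+o(1)>0
\qquad\text{and}\qquad
V_0/V-(V-V_0)+o(1)<0.
\]
So there is $\lambda\in[c\kappa,C\kappa]$ such that, for every row $s$ and edge
$e$ of the block,
\begin{equation}
\sum_a\frac{\mu^\star(s,a)}{\lambda-\mu^\star(s,a)}=0,
\qquad
|\lambda-\mu^\star(e)|\ge c\,\mu^\star(e)\ge c\kappa.
\label{eq:root}
\end{equation}

Let $X_e\coloneqq\exp(-\ut(e))$, as in the classical linearization of the
logistic equation. Define
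\[
\Psi\coloneqq\sum_e\frac{X_e-1}{\lambda-\mu^\star(e)},
\qquad
E\coloneqq\sum_e(X_e-1)=\sum_e\big(\e^{-\ut(e)}-1+\ut(e)\big).
\]
The second expression for $E$ shows that
$E\ge c\min(1,\max_e|\ut(e)|)^2$. For $e=(s,a)$, we can write
\[
\mu_{w^n}(e)=\mu^\star(e)\,r_s\,\e^{u^n(e)},
\qquad
r_s\coloneqq\frac{\nu_{w^n}(s)}{\sum_b\mu^\star(s,b)\e^{u^n(s,b)}}>0.
\]
The factor $r_s$ does not depend on $a$. By \eqref{eq:smooth}, on
$(\tau_n,\tau_{n+1})$,
\[
\dot X_e=\big(\mu_{w^n}(e)-\mu^\star(e)\big)X_e
=\mu^\star(e)\big((1+\epsilon_e)r_s-X_e\big),
\qquad|\epsilon_e|\le C\alpha.
\]
By \eqref{eq:root}, replacing $r_s$ by $1$ in the term without $\epsilon_e$
leaves $\dot\Psi$ unchanged. Using
$\mu/(\lambda-\mu)=\lambda/(\lambda-\mu)-1$, we obtain
\[
\dot\Psi=-\lambda\Psi+E
+\sum_{e=(s,a)}\frac{\mu^\star(e)}{\lambda-\mu^\star(e)}\,\epsilon_er_s.
\]
Without the last sum, this is \eqref{eq:identity}. To bound that sum, pick in
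each row an edge $e$ with $\mu^\star(e)\ge c$. Since $\mu_{w^n}(e)\le1$, we have
$r_s\le CX_e$. The sum is thus at most $C\alpha\sum_eX_e=C\alpha(E+V^2)$ in
absolute value, and
\[
\dot\Psi+\lambda\Psi\ge E/2-C\alpha.
\]

On $\mathcal G$, we have $|\Psi(\tau_N)|\le C\alpha/\kappa$ and
$|\Psi(\tau_{n_0})|\le\e^{CT^2}$. By \eqref{eq:small},
$\lambda(\tau_N-\tau_{n_0})\ge cT^3$. Multiplying by
$\e^{-\lambda(\tau_N-\tau)}$ and integrating gives
\[
\frac12\int_{\tau_{n_0}}^{\tau_N}\e^{-\lambda(\tau_N-\tau)}E(\tau)\,d\tau
\le\frac{C\alpha}{\kappa}+\e^{CT^2-cT^3}\le CT^{-50}.
\]
On the window $[\tau_N-T^{10},\tau_N]$, the exponential weight is at least $c$.
Suppose that $|\ut(e)|\ge h$ at some time in this window, with $h\le1$. Then
$|\ut(e)|\ge h/2$ on a subinterval of length $h/2$, and so $h^3\le CT^{-50}$.
Since $CT^{-50/3}+2\alpha\le T^{-16}$, this proves \eqref{eq:quiet}.

\paragraph{Step 3: choice of a time and a layer.}
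All choices in this paragraph are deterministic. Inside the window, take
consecutive half-open intervals $I_1,\dots,I_{T+1}$ of length $2L$, and let
$S_k\coloneqq\sum_{n:\tau_n\in I_k}\eta_n^2$. The step sizes in each interval sum
to a number between $1$ and $3L$. By Cauchy--Schwarz and \eqref{eq:small},
\[
2^{-T}\le\gamma^{-2T}\le1/N\le S_k\le3L\beta<1.
\]
Hence $S_{k+1}\le2S_k$ for some $k\le T$. Put $S\coloneqq S_k$. We have
$\gamma\sqrt S\le T^{-13}$ and $\gamma^T\sqrt S\ge1$, so there is a layer
$j\le T$ with
\begin{equation}
T^{-13}\le\gamma^j\sqrt S\le2T^{-13}.
\label{eq:layer}
\end{equation}

Cut $I_k$ into at most $CT^3$ pieces of length at most $c_0T^{-2}$. One piece
$I$ satisfies
\begin{equation}
\sum_{n:\tau_n\in I}\eta_n^2\ge cS/T^3.
\label{eq:piece}
\end{equation}
Let $n_1$ be the first index with $\tau_{n_1}\in I_k$. Let $n_2$ be the first
index with $\tau_{n_2}\ge\sup I+h_j+\beta$. Then
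$\tau_{n_2}\in I_k\cup I_{k+1}$, so $\tau_{n_2}-\tau_{n_1}\le4L$ and
$\sum_{n=n_1}^{n_2-1}\eta_n^2\le3S$. Moreover,
\begin{equation}
\tau_{n_2}-\tau_{n+1}\in[h_j,h_j+2c_0T^{-2}]
\qquad\text{whenever }\tau_n\in I.
\label{eq:delay}
\end{equation}

From now on, we keep only the first $j$ layers and use the norm
$\|u\|\coloneqq\sum_{t\le j}\gamma^{j-t}\|u_t\|_1$. It dominates both
$\|u\|_\infty$ and $|\ell_j(u)|$. Define the linear response to the noise,
\[
Z^n\coloneqq-\sum_{l=n_1}^{n-1}\eta_l\,\e^{-(\tau_n-\tau_{l+1})A_0}\xi^l,
\qquad
W\coloneqq\ell_j(Z^{n_2}).
\]
We will prove incompatible lower and upper bounds on $\EE|W|^2$.

\paragraph{The response is large.}
Let $n$ satisfy $\tau_n\in I$, and let
$\mathcal L_n(u)\coloneqq\ell_j(\e^{-(\tau_{n_2}-\tau_{n+1})A_0}u)$. Condition on
the past, and consider the events $\{x^n=x_0,\,y^n_1=b\}$ and
$\{x^n=x_0,\,y^n_1=b'\}$. Each has probability at least $c$. The generations have
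the same law on both. The conditional means of $-\xi^n$ on these events therefore
differ by $f^\star\coloneqq(I-J^\star)^{-1}g$, where $J^\star$ is the operator
$J$ of the data.

By \eqref{eq:lip}, $\|f^\star-f\|_{(\gamma)}\le C\kappa$. Lemma~\ref{lem:amp}
and \eqref{eq:delay} now give
\[
|\mathcal L_n(f^\star)|\ge c\gamma^j/T-C\gamma^jT^2\kappa\ge c\gamma^j/T.
\]
On at least one of the two events, the conditional mean of $\mathcal L_n(\xi^n)$
has modulus at least $|\mathcal L_n(f^\star)|/2$. So
$\EE|\mathcal L_n(\xi^n)|^2\ge c\gamma^{2j}/T^2$. By orthogonality of martingale
differences, \eqref{eq:piece} and \eqref{eq:layer},
\begin{equation}
\EE|W|^2\ge c\,\gamma^{2j}S/T^5\ge cT^{-31}.
\label{eq:large}
\end{equation}
This bound uses only the randomness of the training pairs, so it holds for
$K=\infty$ as well.

\paragraph{The response is small.}
Let $\mathcal G'$ be the intersection of $\mathcal G$ with the event that
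$\|M^n-M^{n_1}\|_\infty\le T\sqrt S$ for all $n_1\le n\le n_2$. By
\eqref{eq:azuma}, $\mathcal G'$ still fails with probability at most
$CT^{-170}$. On $\mathcal G'$, \eqref{eq:layer} gives
$\|M^n-M^{n_1}\|\le CT^{-12}$. Summation by parts and Lemma~\ref{lem:amp}(a) then
yield, for a constant $C_1$,
\[
\|Z^n\|\le(1+4L\cdot CT)\,CT^{-12}\le C_1T^{-10}
\qquad(n_1\le n\le n_2).
\]

Define the noiseless continuation $\bar w^{n_1}\coloneqq w^{n_1}$,
$\bar w^{n+1}\coloneqq\bar w^n-\eta_nd(\bar w^n)$, and let
$\Delta^n\coloneqq w^n-\bar w^n$. Write $d(w^n)-d(\bar w^n)$ as the integral of
the Jacobian along the segment between the two points. Every point of this
segment is within $\|u^n\|_\infty+\|\Delta^n\|$ of $w^\star$ in $\ell_\infty$.
By \eqref{eq:lip}, \eqref{eq:quiet} and the bound
$\|\e^{-\eta_nA_0}-I+\eta_nA_0\|\le C\eta_n^2$, we have on $\mathcal G'$
\[
\Delta^{n+1}=\e^{-\eta_nA_0}\Delta^n-\eta_n\xi^n+\eta_n\rho^n,
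\qquad
\|\rho^n\|\le CT\big(T^{-10}+\|\Delta^n\|\big)\|\Delta^n\|.
\]
If $\|\Delta^l\|\le2C_1T^{-10}$ for all $n_1\le l<n$, then unrolling this
recursion and using Lemma~\ref{lem:amp}(a) gives
\[
\|\Delta^n-Z^n\|\le4L\cdot CT^2\cdot CT\cdot T^{-20}\le CT^{-16}.
\]
In particular $\|\Delta^n\|\le2C_1T^{-10}$. By induction, both bounds hold up to
$n=n_2$.

Let $U\coloneqq-\ell_j(\bar w^{n_2}-w^\star)$, which is determined by $w^{n_1}$.
On $\mathcal G'$, using \eqref{eq:quiet} again,
\[
|W-U|\le|\ell_j(u^{n_2})|+\|\Delta^{n_2}-Z^{n_2}\|\le CT^{-16},
\]
and in particular $|U|\le1$. Let $U'$ equal $U$ when $|U|\le1$ and $0$ otherwise.
The martingale increments that make up $W$ are bounded by $C\eta_n\gamma^jT^2$.
The squares of these bounds sum to at most $1$, so $\EE|W|^4\le C$ by the
Azuma--Hoeffding inequality. Since $W$ has mean zero given $w^{n_1}$, splitting
on $\mathcal G'$ and applying Cauchy--Schwarz gives
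\[
\EE|W|^2\le\EE|W-U'|^2
\le CT^{-32}+\big(CT^{-170}\,\EE|W-U'|^4\big)^{1/2}\le CT^{-32}.
\]
For large $T$, this contradicts \eqref{eq:large}, and the proof is complete.

\subsection{Upper bound (Proof of Proposition~\ref{prop:upper})}
\label{proof:upper}

All constants in this proof are absolute. Let $Q$ be the larger of
$\lceil T/(\varepsilon\mu_{\min})\rceil$ and a sufficiently large integer
constant. A layer has at most $1/\mu_{\min}$ edges, so $T$, $V$, $D$,
$1/\mu_{\min}$ and $1/\varepsilon$ are all at most $Q$. Also
$\|w^\star\|_\infty\le\log Q$. We choose
\[
\eta\coloneqq2^{-T}Q^{-33},\qquad N\coloneqq2^TQ^{38},
\qquad\text{so that}\qquad\tau_N=Q^5.
\]
We use the norm $\|u\|\coloneqq2^{T/2}\|u\|_{(\sqrt2)}$, which dominates the
$\ell_1$ norm.

\paragraph{Reduction to a perturbed flow.}
Define $M^n$ and $\ut$ from $n_0=0$. Apply Lemma~\ref{lem:bounded} with
$\Lambda=Q$, and \eqref{eq:azuma} with $\sum_n\eta^2=2^{-T}Q^{-28}$. Except with
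probability at most $2Q^6\e^{-Q}$, we have for all $n\le N$
\[
\|w^n\|_\infty\le CQ^2,\qquad\|M^n\|_\infty\le2^{-T/2}Q^{-13}.
\]
We work on this event and set $v\coloneqq\Pi\ut$. The map $d$ is unchanged when
a constant is added to a row, and it is $C$-Lipschitz for $\|\cdot\|$. So
\eqref{eq:smooth} gives
\begin{equation}
\dot v=-\Pi d(w^\star+v)+\zeta,
\qquad\|\zeta\|\le CQ^{-12},\qquad\|v\|_\infty\le CQ^2.
\label{eq:flow}
\end{equation}

\paragraph{The linear propagator.}
Let $A,H,J$ be evaluated at $w^\star$. Since $A\Pi=A$, the equation
$\dot v=-\Pi Av$ on the range of $\Pi$ has solution operator $\Pi\e^{-hA}$. The
pseudoinverse $H^+$ satisfies $\Pi=H^+H=H^+(I-J)A$ and
$\|H^+\|\le\sqrt V/\mu_{\min}$. By \eqref{eq:decay},
\begin{equation}
\|\Pi\e^{-hA}\|\le CQ^3\e^{-h/(2Q)}.
\label{eq:propagator}
\end{equation}

\paragraph{Induction on the layers.}
Let $v_{\le t}$ be the restriction of $v$ to the first $t$ layers. We claim that
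\begin{equation}
\|v_{\le t}(\tau)\|\le Q^{-7}\qquad\text{for all }\tau\in[tQ^4,Q^5].
\label{eq:induction}
\end{equation}
There is nothing to prove for $t=0$. Assume the claim for $t-1$, and let
$\tau\ge(t-1)Q^4$. Then every $s\in\cS_t$ satisfies
$|\nu_{w^\star+v}(s)-\nu^\star(s)|\le Q^{-7}$. By \eqref{eq:flow}, the row
$v_s\coloneqq v(s,\cdot)$ obeys
$\|\dot v_s+\nabla f_s(v_s)\|_2\le2Q^{-7}$. By \eqref{eq:curv}, for almost every
such $\tau$,
\[
\frac{d}{d\tau}\|v_s\|_2\le-\frac{\min(1,\|v_s\|_2)}{\e^2Q}+2Q^{-7}.
\]
Initially $\|v_s\|_2\le CQ^{5/2}$. This norm therefore falls below $CQ^{-6}$
within time $CQ^{7/2}$, and it stays there. Consequently
$\|v_{\le t}\|_\infty\le CQ^{-6}$ from time
$\tau'\coloneqq(t-\frac12)Q^4$ on.

From that time on, \eqref{eq:lip} shows that $d(w^\star+v)$ and $Av$ differ on
the first $t$ layers by at most $CQ^{-5}\|v_{\le t}\|$ in norm. Variation of
constants and \eqref{eq:propagator} give
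\[
\|v_{\le t}(\tau)\|\le CQ^3\e^{-\frac{\tau-\tau'}{2Q}}\|v_{\le t}(\tau')\|
+CQ^3\int_{\tau'}^{\tau}\e^{-\frac{\tau-\sigma}{2Q}}
\big(Q^{-5}\|v_{\le t}(\sigma)\|+Q^{-12}\big)\,d\sigma.
\]
Since $CQ^{-2}\le1/(4Q)$, Gr\"onwall's inequality yields
\[
\|v_{\le t}(\tau)\|\le CQ^3\e^{-\frac{\tau-\tau'}{4Q}}\|v_{\le t}(\tau')\|
+CQ^{-8}.
\]
As $\|v_{\le t}(\tau')\|\le2^{T/2}$, the right-hand side is at most $Q^{-7}$ for
$\tau\ge tQ^4$. This proves \eqref{eq:induction}.

\paragraph{Conclusion.}
We always have $\KL(w)\le2T\|\Pi(w-w^\star)\|_\infty$. On the event above,
\eqref{eq:induction} with $t=T$ and \eqref{eq:smooth} give
$\KL(w^N)\le CQ^{-6}$. Outside it, $\|w^N\|_\infty\le\tau_N$ gives
$\KL(w^N)\le CQ^6$. Therefore
$\EE[\KL(w^N)]\le CQ^{-6}+CQ^{12}\e^{-Q}\le1/Q\le\varepsilon$.

\subsection{Shared parameters (Proof of Proposition~\ref{prop:shared})}
\label{proof:shared}

\paragraph{An invariant subspace.}
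Consider a cyclic chain with step distribution $\theta$. The Jacobian
$A^{\mathrm{sh}}$ of $d^{\mathrm{sh}}$ copies a perturbation to all layers,
applies $A$, and sums over the layers. It is a polynomial in $\theta$, so it is
also defined when $\theta$ has zero entries. For a character $\chi$, let
\[
F\coloneqq\operatorname{diag}(\theta)-\theta\theta^\top,\qquad
\rho\coloneqq\sum_k\theta_k\chi(k),\qquad
P(\rho)\coloneqq\sum_{t=2}^T\sum_{l=0}^{t-2}\rho^l.
\]
Take a perturbation of the form $u(a,a+k)=\overline{\chi(a)}\,h_k$. Then
$(Hu)(a,a+k)=\overline{\chi(a)}(Fh)_k/V$. The sum of this vector over the edges
that enter token $b$ is $\overline{\chi(b)}\,\chi^\top Fh/V$. Each further
transition multiplies that sum by $\rho$. By \eqref{eq:A}, perturbations of this
form make up an invariant subspace, on which $A^{\mathrm{sh}}$ acts by
\begin{equation}
h\mapsto\frac1V\Big(TFh+P(\rho)\,(\chi^\top Fh)\,\theta\Big).
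\label{eq:shared}
\end{equation}

\paragraph{An unstable eigenvalue.}
Let $V=(4T-2)m$ and $\chi(k)=\exp(2\pi ik/(4T-2))$. Let $B$ be the set of the
$m$ multiples of $4T-2$ in $\ZZ_V$. Put $\theta_3=1-\epsilon$, and
$\theta_k=\epsilon/m$ for $k\in B$. Then $\chi=1$ on $B$, and
$\chi(3)=\e^{i\varphi}$ with $\varphi\coloneqq3\pi/(2T-1)$. The functional
$\psi(h)\coloneqq\frac1m\sum_{k\in B}h_k-h_3$ satisfies
\begin{gather*}
\psi(Fh)=\epsilon(1-\epsilon)\Big(1+\frac1m\Big)\psi(h),
\qquad
\chi^\top Fh=\epsilon(1-\epsilon)(1-\e^{i\varphi})\psi(h),\\
\psi(\theta)=-\Big(1-\epsilon-\frac\epsilon m\Big).
\end{gather*}
It is therefore a left eigenvector of \eqref{eq:shared}, with eigenvalue
\[
\frac{\epsilon(1-\epsilon)}{V}
\Big[T\Big(1+\frac1m\Big)
-\Big(1-\epsilon-\frac\epsilon m\Big)(1-\e^{i\varphi})P(\rho)\Big].
\]
We have $(1-\rho)P(\rho)=T-\sum_{t=0}^{T-1}\rho^t$, and
$\rho\to\e^{i\varphi}$ as $\epsilon\to0$. The real part of the bracket thus tends
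to
\[
\frac Tm+\sum_{t=0}^{T-1}\cos(t\varphi)
=\frac Tm+\frac12+\frac{\sin((T-\frac12)\varphi)}{2\sin(\varphi/2)}
=\frac Tm+\frac12-\frac1{2\sin(\varphi/2)}.
\]
For $T\ge3$, we have $0<\varphi<\pi$, so this limit is negative for large $m$.
Fix such an $m$, and then a small $\epsilon>0$. The matrix $A^{\mathrm{sh}}$ has
an eigenvalue with negative real part. By continuity, it still has one after
$\theta$ is mixed with a small multiple of the uniform distribution. Let
$w^\star$ be the table of logits of the resulting chain.

\paragraph{Conclusion.}
The vector $v=\Pi(w-w^\star)$ follows the autonomous flow
$\dot v=-\Pi d^{\mathrm{sh}}(w^\star+v)$. By \eqref{eq:curv}, $\KL(w)\to0$ only
if $v\to0$. The vector field is smooth and bounded, so its time-one map is a
diffeomorphism of the range of $\Pi$. Since $A^{\mathrm{sh}}\Pi=A^{\mathrm{sh}}$,
the matrices $\Pi A^{\mathrm{sh}}$ and $A^{\mathrm{sh}}$ have the same nonzero
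eigenvalues. The differential of the time-one map at $0$ thus has an eigenvalue
of modulus greater than one.

We now use the following consequence of the center-stable manifold theorem
\citep{lee2019}. For a $C^1$ map of a Euclidean space to itself with everywhere
invertible differential, the set of points whose orbits converge to a fixed point
with such an eigenvalue has Lebesgue measure zero. The preimage of this null set
under $w\mapsto\Pi(w-w^\star)$ is again null, which proves the proposition.

\end{document}
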